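# Robust Distributed Averaging on Networks: How Far Are Potential-Theoretic Strategies from Optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the zero-sum game of Khanafer, Touri, and Başar, in which an adversary breaks up to $\ell$ of the $m$ links of an averaging network while a designer strengthens up to $\ell$ links. Ranking the links by potential differences was proposed as an optimal way to play, but is known to fail in general. We measure performance by the time-weighted dissipated energy, and let $\theta$ be the horizon times twice the largest reinforced weighted degree. For every network and both orders of play, we give ranking strategies that take $O(m^2)$ operations to compute and are within an explicit factor $\rho\le 1+2\theta$ of optimal. This factor is the exact worst case of the adversary's strategy. For every fixed $\theta$, approximating the optimum within $1+c\theta$ is NP-hard, where $c>0$ is an absolute constant. Against a constant attack, a designer who re-ranks at vanishing intervals is within a factor $4$ at every horizon. Finally, for almost every initial state and all sufficiently short horizons, the rankings are exactly optimal. In this regime, when $m\ge2\ell$, a saddle-point equilibrium (SPE) exists if the designer's weight increment is below an explicit threshold, and does not exist if it is above.

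## I. Introduction

Linear averaging lets agents agree on a common value while communicating only with their neighbors, and it underlies many methods for coordination and estimation [1]. Its speed depends on the links, which makes them a natural target for a jammer.

Khanafer, Touri, and Başar [2] modelled this threat as a game between an adversary, who breaks links, and a network designer, who reinforces them. Theorem 3 of [2] asserts that optimal play is obtained by viewing the network as an electrical circuit and ranking its links by potential difference and dissipated power. Theorem 4 of [2] gives a sufficient condition for an SPE, which requires a short horizon and geometrically separated link weights. Khanafer and Başar [3] restated the optimality claim under a dwell-time assumption. El Chamie and Başar [4] obtained mixed saddle points in a different game, where the adversary injects noise.

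Etesami [5] showed by a counterexample that the optimality claim is false. He also studied a discrete-time, infinite-horizon problem in which links are removed once. He proved that it is NP-hard, and hard to approximate within a nearly polynomial factor under the exponential time hypothesis. To our knowledge, no valid guarantee is known for ranking strategies in the switching game of [2]. We therefore ask: *how much can a player lose by ranking the links, and can an efficient strategy lose substantially less?*

We state approximation factors for the time-weighted dissipated energy, which is a constant minus the payoff of [2]. The parameter $\theta$ is the horizon times a bound on twice the weighted degrees. Our contributions are the following.

- We solve the two instantaneous leader–follower problems in $O(m^2)$ operations. The designer's algorithm in [2] enumerates on the order of $m^\ell$ subsets.
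- We replace Theorem 3 of [2] with a guarantee that holds for every network, budget, initial state, horizon, and kernel. Ranking once, at time zero, is within an explicit factor $\rho\le1+2\theta$ of the best switching strategy. For the adversary the factor is sharp, with or without re-ranking.
- We show that the loss $\rho-1=O(\theta)$ is optimal among polynomial-time algorithms, up to an absolute constant and at every $\theta$, unless P = NP. In contrast, the designer's best response to a constant attack can be approximated arbitrarily close to a factor $4$ at every horizon.
- We prove exact optimality for almost every initial state, below an explicit horizon. For such states, short horizons, and $m\ge2\ell$, we replace the sufficient condition for an SPE in [2] with a sharp threshold that needs no separation of the weights.

Section II describes the game, and Section III derives the ranking rules. Section IV bounds their loss and proves the hardness result. Section V treats exact optimality and the SPE, and Section VI concludes. Two lemmas on the dynamics are proved in the Appendix.

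*Notation:* We write $|x|$ for the Euclidean norm, $z_+=\max(z,0)$, and $\mathbf 1_S$ for the indicator vector of $S$. For a nonnegative vector $y$, $\operatorname{top}(y)$ is the sum of its $\ell$ largest entries. Ties in rankings are broken by a fixed order of the links.

## II. Problem Description

Consider a connected undirected graph with $n$ nodes, $m$ links, and link weights $a_e>0$. Fix an increment $b\ge0$ and a budget $1\le\ell<m$. The action sets of the adversary and the designer are
$$\mathcal U=\{u\in\{0,1\}^m:|\operatorname{supp}u|\le\ell\},\qquad \mathcal V=\{v\in[0,b]^m:|\operatorname{supp}v|\le\ell\}.$$
A pair of actions gives link $e$ the weight $w_e(u,v)=(a_e+v_e)(1-u_e)$. Let $L(u,v)$ be the Laplacian with these weights. Controls are measurable maps from $[0,T]$ to the action sets, and we identify an action with the corresponding constant control. The state obeys
$$\dot x(t)=-L(t)x(t),\qquad L(t)=L(u(t),v(t)),\qquad x(0)=x_0 .$$
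Let $\bar x$ be the vector whose entries all equal the average of $x_0$. For a positive integrable kernel $k$, the adversary maximizes and the designer minimizes
$$J(u,v)=\int_0^Tk(t)\,|x(t)-\bar x|^2\,dt .$$
The max–min problem, where the adversary leads, has value $\underline V=\sup_u\inf_vJ$. The min–max problem, where the designer leads, has value $\overline V=\inf_v\sup_uJ$. Both players know all the data. An SPE is a pair of controls, each of which is a best response to the other.

The energy dissipated by time $t$ is
$$E(t)=|x_0|^2-|x(t)|^2=2\int_0^tx(s)^TL(s)x(s)\,ds .$$
Put $J_0=|x_0-\bar x|^2\int_0^Tk$. Since the average is conserved,
$$W(u,v):=\int_0^Tk(t)E(t)\,dt=J_0-J(u,v).$$
The adversary thus minimizes $W$, and the designer maximizes it. We index the two values by the leader:
$$W_A=\inf_u\sup_vW=J_0-\underline V,\qquad W_D=\sup_v\inf_uW=J_0-\overline V .$$

Fix $\Lambda\ge2\max_i\sum_{e\ni i}(a_e+b)$, so that $0\preceq L(u,v)\preceq\Lambda I$ for all actions. Set $\theta=\Lambda T$.

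**Remark 1** *(Order of Play).* Reinforcing a broken link is allowed and has no effect. The action sets are therefore rectangular, so $W_D\le W_A$, with equality whenever an SPE exists.

## III. Adversary vs. Network Designer: Two Ranking Rules

For $e=\{i,j\}$, let $d_e=(x_i(0)-x_j(0))^2$. The initial power dissipation is
$$P(u,v)=\langle w(u,v),d\rangle=x_0^TL(u,v)x_0 .$$
Define $P_A=\min_u\max_vP$ and $P_D=\max_v\min_uP$, where $u$ and $v$ range over actions.

The followers' best replies for $P$ are the rankings of [2]. The reply $\hat u(v)$ breaks the $\ell$ links with the largest $(a_e+v_e)d_e$. The reply $\hat v(u)$ adds $b$ to the $\ell$ unbroken links with the largest $d_e$, or to all unbroken links if there are fewer than $\ell$.

For the leaders we use the identity
$$\operatorname{top}(y)=\min_{\lambda\ge0}\Big\{\ell\lambda+\sum_e(y_e-\lambda)_+\Big\},\tag{1}$$
in which the $\ell$-th largest entry of $y$ is a minimizer [6]. Enumerating $\lambda$ is a device from robust discrete optimization [7].

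### A. The Max–Min Problem

Let $\omega^A_e(\lambda)=a_ed_e+(bd_e-\lambda)_+$.

**Theorem 1.** *We have*
$$P_A=\min_{\lambda\in\{0\}\cup\{bd_e\}_e}\Big\{\ell\lambda+\sum_e\omega_e^A(\lambda)-\operatorname{top}(\omega^A(\lambda))\Big\}.$$
*For a minimizing $\lambda$, the action $u^A$ that breaks the $\ell$ links with the largest $\omega^A_e(\lambda)$ attains $P_A$.*

*Proof.* Applying (1) to the vector with entries $(1-u_e)bd_e$ gives
$$\max_vP(u,v)=\min_\lambda\Big\{\ell\lambda+\sum_e(1-u_e)\omega_e^A(\lambda)\Big\},$$
with a minimizer in the stated set. Now interchange the minimizations over $u$ and $\lambda$. ∎

### B. The Min–Max Problem

Let $\omega^D_e(\lambda)=\min\{(a_e+b)d_e,\lambda\}-\min\{a_ed_e,\lambda\}$.

**Theorem 2.** *We have*
$$P_D=\max_{\lambda\in\{a_ed_e,\,(a_e+b)d_e\}_e}\Big\{\sum_e\min\{a_ed_e,\lambda\}+\operatorname{top}(\omega^D(\lambda))-\ell\lambda\Big\}.$$
*For a maximizing $\lambda$, the action $v^D$ that adds $b$ to the $\ell$ links with the largest $\omega_e^D(\lambda)$ attains $P_D$.*

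*Proof.* Put $y_e=(a_e+v_e)d_e$. By (1),
$$\min_uP(u,v)=\sum_ey_e-\operatorname{top}(y)=\max_\lambda\Big\{\sum_e\min\{y_e,\lambda\}-\ell\lambda\Big\}.$$
This is nondecreasing in $v$, so we may take $v\in\{0,b\}^m$. A maximizing $\lambda$ then lies in the stated set. Now interchange the maximizations over $v$ and $\lambda$. ∎

### C. Complexity of the Rules

Each rule tries at most $2m$ thresholds, and each threshold costs $O(m)$ operations with linear-time selection. The total is $O(m^2)$ for every $\ell$.

The threshold cannot be omitted. Take a star with $\ell=1$, $b=10$, $a=(1,1,500)$, and $d=(1,1,0.01)$. Breaking a link with the largest $(a_e+b)d_e$, as the leader does in [2], concedes power $16$. The action $u^A$ breaks the third link and concedes $12$.

## IV. Performance of the Potential-Theoretic Strategies

Define
$$\alpha=\int_0^Tk(t)\,\frac{1-e^{-2\Lambda t}}{\Lambda}\,dt,\qquad\beta=\int_0^T2t\,k(t)\,dt,\qquad\rho=\frac\beta\alpha .$$
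Since $1<z/(1-e^{-z})\le1+z$ for $z>0$, we have $1<\rho\le1+2\theta$. For $k\equiv1$, $\rho=2\theta^2/(2\theta-1+e^{-2\theta})$.

### A. The Worst-Case Loss

In the next theorem, all suprema and infima are over arbitrary measurable controls.

**Theorem 3.**

*(i) For every instance,*
$$\alpha P_A\le W_A\le\sup_vW(u^A,v)\le\beta P_A,\qquad \alpha P_D\le\inf_uW(u,v^D)\le W_D\le\beta P_D .$$
*Hence the constant controls $u^A$ and $v^D$ are within a factor $\rho$ of optimal for the leader.*

*(ii) Against any constant control of the leader, the constant reply $\hat u$ or $\hat v$ is within a factor $\rho$ of the follower's best response.*

*(iii) For all $\Lambda,T,k$ and $\rho'<\rho$, there is a three-node path with $\ell=1$ on which a constant control $u'$ satisfies*
$$\inf_vW(u^A,v)>\rho'\sup_vW(u',v).$$
*On this path $\hat u(v)=u^A$ for every $v$, and re-ranking with the current state never changes this action. The increment $b$ may be taken zero or positive.*

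*Proof.* By Lemma 1, if $P(u(t),v(t))\le p$ almost everywhere, then $W\le\beta p$. If $P(u(t),v(t))\ge p$ almost everywhere, then $W\ge\alpha p$.

(i) Every $v(\cdot)$ satisfies $P(u^A,v(t))\le P_A$. Given any $u(\cdot)$, the reply $v(t)=\hat v(u(t))$ satisfies $P(u(t),v(t))\ge P_A$. This proves the first chain. Likewise, every $u(\cdot)$ satisfies $P(u(t),v^D)\ge P_D$, and the reply $u(t)=\hat u(v(t))$ to any $v(\cdot)$ satisfies $P(u(t),v(t))\le P_D$. This proves the second chain.

(ii) For constant $v$, put $p=P(\hat u(v),v)$. The reply $\hat u(v)$ gives $W\le\beta p$, while every $u(\cdot)$ gives $W\ge\alpha p$. The designer's case is symmetric.

(iii) Let $e=\{1,2\}$ and $f=\{2,3\}$. For small $\epsilon>0$, take
$$a_e=\Lambda/2-\epsilon-2\epsilon^2,\qquad a_f=\epsilon,\qquad 0\le b\le\epsilon^2 .$$
Choose $x_1(0)<x_2(0)<x_3(0)$ so that $a_ed_e=1+2\epsilon$ and $a_fd_f=1$. Since $(a_f+b)d_f\le1+\epsilon$, both $u^A$ and $\hat u(v)$ break $e$. While $e$ is broken, $x_2-x_1$ increases and $x_3-x_2$ decreases. Re-ranking therefore keeps breaking $e$.

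A single link with weight $w(t)$ and initial squared difference $d$ dissipates
$$E(t)=\frac d2\Big(1-e^{-4\int_0^tw}\Big).$$
Let $\epsilon\to0$. Breaking $e$ gives $E(t)\to2t$, and breaking $f$ gives $E(t)\to(1-e^{-2\Lambda t})/\Lambda$. Both limits are uniform in $t\in[0,T]$ and in $v(\cdot)$. The corresponding values of $W$ tend to $\beta$ and $\alpha$, so we take $u'=\mathbf 1_{\{f\}}$. ∎

Because $\rho>1$, part (iii) shows that Theorem 3 of [2] fails for every horizon and every kernel. The adversary's two controls are constant, so a dwell time does not repair it.

### B. The Designer's Response over Long Horizons

Re-ranking does not improve the adversary's worst case. For a designer facing a constant attack, it gives a bound that is independent of the horizon.

**Theorem 4.** *Fix a constant control $u$. Let $v_h$ be the control obtained by recomputing $\hat v(u)$ from the current state at times $0,h,2h,\dots$. For every network, horizon, and kernel,*
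$$\lim_{h\to0}W(u,v_h)\ge\tfrac14\sup_vW(u,v).$$

*Proof.* Consider the seminorm $\|y\|_u=\max_{v\in\mathcal V}|L(u,v)^{1/2}y|$ and the convex function $\Phi(y)=\frac12\|y\|_u^2$. The inclusion $\dot x\in-\partial\Phi(x)$, $x(0)=x_0$, has a unique absolutely continuous solution, and $\Phi$ is nonincreasing along it [8]. Every $\zeta\in\partial\Phi(x)$ satisfies $\zeta^Tx=\|x\|_u^2$ and $|\zeta^Ty|\le\|x\|_u\|y\|_u$ for all $y$.

Let $x_h$ and $L_h$ be the state and Laplacian under $v_h$. At sampling times $x_h^TL_hx_h=\|x_h\|_u^2$, so this equality holds up to $O(h)$ at all times. Therefore
$$\Phi(x)\ge\tfrac12x^TL_hx\ge\Phi(x_h)+(L_hx_h)^T(x-x_h)-O(h).$$
Adding the subgradient inequality at $x$ gives $\frac{d}{dt}|x_h-x|^2\le O(h)$. Thus $x_h\to x$ uniformly, and $W(u,v_h)\to\int_0^TkE$, where
$$E(t)=|x_0|^2-|x(t)|^2=2\int_0^t\|x(s)\|_u^2\,ds .$$

Fix $t$ and put $y=x(t)$. We split $x_0$ as $y+(x_0-y)$, as is usual in the analysis of greedy approximation [9]. Since $\|y\|_u\le\|x(s)\|_u$ for $s\le t$, we have $2t\|y\|_u^2\le E(t)$ and
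$$|x_0-y|^2=E(t)+2\int_0^ty^T\dot x(s)\,ds\le2E(t).$$

Let $x'$, $L'$, and $E'$ correspond to any other control of the designer. Put $\xi=x_0-x'(t)=\int_0^tL'x'\,ds$. The Cauchy–Schwarz inequality gives
$$y^T\xi\le\|y\|_u\sqrt{tE'(t)/2}\le\tfrac12\sqrt{E(t)E'(t)} .$$
Consequently,
$$E'(t)=2x_0^T\xi-|\xi|^2\le2y^T\xi+|x_0-y|^2\le\sqrt{E(t)E'(t)}+2E(t).$$
This implies $E'(t)\le4E(t)$. Integrating against $k$ completes the proof. ∎

### C. Limits of Efficient Strategies

**Theorem 5.** *There is an absolute constant $c>0$ with the following property. Fix a rational $\theta_0>0$, and consider instances with $k\equiv1$, $b=0$, and $\theta\le\theta_0$, for which $W_A=W_D$. Unless P = NP, no polynomial-time algorithm always returns a number in $[W_A,(1+c\theta_0)W_A]$. Nor does one always return a piecewise constant control with $W(u,0)\le(1+c\theta_0)W_A$.*

*If the restriction $\theta\le\theta_0$ is replaced by $\theta\le n$, the same holds with the factor $n^{1-\epsilon}$, for every fixed $\epsilon>0$.*

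*Proof.* We use the following result [10], [11]. There is a constant $\epsilon_0>0$ such that, given a 3-regular graph $H$ on $N$ vertices and an integer $0<r<N$, it is NP-hard to distinguish two cases for the independence number $\iota(H)$:
$$\text{YES: }\iota(H)\ge r,\qquad\qquad\text{NO: }\iota(H)\le r-\epsilon_0N .$$
We give one reduction for short horizons and another for long horizons.

**Step 1: Short horizons.** Create nodes $i^+$ and $i^-$ for each vertex $i$ of $H$, with initial values $1$ and $-1$. Join them by a link of weight $1/4$. For each ordered pair $(i,j)$ of adjacent vertices, create a node $z_{ij}$ with initial value $0$, and join it to $i^+$ and $j^-$ by links of weight $1$.

The seven links incident to $i^+$ or $i^-$ form the *block* of $i$. The blocks partition the links. Set $\ell=7(N-r)$ and $\Lambda=8$.

Let $y=\mathbf 1-u$ indicate the retained links, let $\|y\|_1\ge7r$ be their number, and put $Q(y)=|L(u,0)x_0|^2$. Every link has $a_ed_e=1$, so $x_0^TL(u,0)x_0=\|y\|_1$. For $s\le1$,
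$$x(s)=x_0-\int_0^sL(\tau)x_0\,d\tau+O(s^2\sqrt N)$$
in the Euclidean norm. Substituting this into $E(t)=2\int_0^tx^TLx\,ds$ gives, for $t\le1$,
$$\left|E(t)-2\int_0^t\|y(s)\|_1ds+2\Big|\int_0^tL(s)x_0\,ds\Big|^2\right|\le CNt^3 ,\tag{2}$$
where $C$ is an absolute constant. By Jensen's inequality, every control satisfies
$$E(t)\ge2\int_0^t\big(\|y(s)\|_1-tQ(y(s))\big)ds-CNt^3.\tag{3}$$

We next bound $Q$. Suppose a block retains $n_+$ unit links at $i^+$, $n_-$ unit links at $i^-$, and $n_0\in\{0,1\}$ links of weight $1/4$. Associate with it the number
$$F=(n_++n_0/2)^2+(n_-+n_0/2)^2+n_++n_- .$$
Summing the squared currents at the nodes shows that $Q$ equals the sum of the numbers $F$, minus twice the number of nodes $z_{ij}$ that retain both their links.

Let $\kappa=61/14$, and consider the deficit $\kappa(n_++n_-+n_0)-F$.

- If $n_0=0$, the deficit is at least $\frac5{14}(n_++n_-)$.
- If $n_0=1$, it equals $(54+\psi(n_+)+\psi(n_-))/14$, where $\psi(0),\dots,\psi(3)$ are $0,19,10,-27$.

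Hence the deficit is zero for empty and full blocks, and exceeds $1/3$ for all others.

In the YES case, retain exactly the blocks of an independent set of size $r$. Then $\|y\|_1=7r$ and $Q=7\kappa r$, so (2) gives
$$E(t)\le14rt(1-\kappa t)+CNt^3 .$$

In the NO case, consider any action. Let $R$ be the set of vertices with full blocks, $e(R)$ the number of edges of $H$ inside $R$, and $q$ the number of partially retained blocks. We have $|R|+q\ge r$ and $\iota(H)\ge|R|-e(R)$. Thus $q+e(R)\ge\epsilon_0N$, and
$$Q(y)\le\kappa\|y\|_1-q/3-4e(R)\le\kappa\|y\|_1-\epsilon_0N/3 .$$
For $t\le1/\kappa$, (3) now shows that every control satisfies
$$E(t)\ge14rt(1-\kappa t)+\tfrac23\epsilon_0Nt^2-CNt^3 .$$

Integrate both bounds over $[0,T]$, where $T\le T_1$ and $T_1$ is a sufficiently small rational constant. The resulting bounds on $W_A$ differ by at least $\epsilon_0NT^3/9$, and the YES bound is at most $8NT^2$. Their ratio is therefore at least
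$$1+\epsilon_0T/72.\tag{4}$$

**Step 2: Long horizons.** The gadgets here follow the pattern of reductions to multiterminal cut [12], with terminals replaced by slowly moving reservoirs. Color $H$ properly by $\chi(i)\in\{1,2,3,4\}$, and set $\ell=\frac{15}2N+(N-r)$.

An *anchor of value $\gamma$* is a node joined to $M=\max\{2\ell,\lceil80T\rceil\}$ private leaves by links of weight $1/M$. The anchor and its leaves start at $\gamma$. The *core* nodes start at $0$, and consist of a node $i$ for each vertex and a node $z_{ij}$ for each edge $\{i,j\}$ of $H$. Add the following links of weight $1$, using a new anchor each time.

- Join $i$ to four anchors of value $0$ and three anchors of value $\chi(i)$.
- Join $z_{ij}$ to two anchors of value $\chi(i)$, two anchors of value $\chi(j)$, and the nodes $i$ and $j$.

Weighted degrees are at most $10$, and we take $\Lambda=22$.

In the YES case, $H$ has a vertex cover $K$ of size $N-r$. Label $i$ by $\chi(i)$ if $i\in K$, and by $0$ otherwise. Label $z_{ij}$ by the color of an endpoint in $K$. Label anchors and leaves by their initial values. Exactly $3N+|K|+3\cdot\frac32N=\ell$ links join different labels, and we break these links. The vector $y$ of labels then lies in the kernel of $L$, so
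$$E(t)=|x_0-y|^2-|x(t)-y|^2\le16\cdot\tfrac52N .$$
Hence $W_A\le40NT$.

In the NO case, fix any control and any time. All states lie in $[0,4]$, so each leaf is within $4T/M\le1/20$ of its initial value. Call an anchor *displaced* if it is at least $1/10$ from its initial value. *Mark* a unit link, whether broken or not, if its end values differ by at least $1/10$ or it meets a displaced anchor.

Give a core node the label $\gamma$ if it has an unmarked link to an anchor of value $\gamma$. Such a node is within $1/5$ of $\gamma$. Labels are therefore unique, and every link between differently labelled core nodes is marked. Let $K$ be the set of vertices of $H$ that are not labelled $0$. We count the marked links by charging them to the vertices and edges of $H$.

- A vertex labelled $0$ has at least three marked anchor links, and a vertex labelled $\chi(i)$ has at least four. An unlabelled vertex has seven, and passes one unit of charge to each of its three edges. Thus every vertex keeps a charge of at least $3$, and of at least $4$ if it is in $K$.
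- If $z_{ij}$ is unlabelled, its edge is charged for four marked anchor links. Otherwise, say $z_{ij}$ has label $\chi(i)$, so that two of its anchor links are marked. Either $j$ is unlabelled and passes a unit, or $j$ has a different label and $\{z_{ij},j\}$ is marked. If neither $i$ nor $j$ is in $K$, both core links of $z_{ij}$ are marked. Thus every edge has a charge of at least $3$, and of at least $4$ if $K$ does not cover it.

The size of $K$ plus the number of uncovered edges is at least the minimum vertex cover size $N-\iota(H)$. The number of marked links is therefore at least
$$\tfrac{15}2N+N-\iota(H)\ge\ell+\epsilon_0N .$$
At least $\epsilon_0N$ of them are unbroken. Each of these either dissipates power at least $1/100$ or meets its own displaced anchor. A displaced anchor retains at least $M/2$ leaf links, which together dissipate at least $\frac12(1/20)^2=1/800$.

It follows that $x^TLx\ge\epsilon_0N/800$ at all times, and so $W_A\ge\epsilon_0NT^2/800$. The ratio between the NO and YES bounds is at least
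$$\epsilon_0T/32000.\tag{5}$$

**Step 3: Combining the reductions.** If $\theta_0$ exceeds a sufficiently large absolute constant, use (5) with $T=\theta_0/22$. Otherwise use (4) with $T=\min\{\theta_0/8,T_1\}$. In both cases the ratio exceeds $1+2c\theta_0$ for a suitable absolute constant $c$.

For the last assertion, use Step 2 with $T=N^p$ and a large fixed integer $p$. Then $n=O(N^{p+1})$, $\theta\le n$, and the ratio is $\Omega(n^{p/(p+1)})$.

If a constructed network is disconnected, join its components by links of weight $\eta$. This changes each $L(t)$ by $O(m\eta)$ in norm, and each $W$ by $O(m\eta T^2|x_0|^2)$. An inverse-polynomial $\eta$ preserves the gaps and the bounds $\Lambda$.

Finally, $W$ can be evaluated to inverse-polynomial accuracy in polynomial time for an explicitly listed piecewise constant control. An approximately optimal control would therefore also distinguish YES from NO. ∎

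The same perturbation estimate permits a positive inverse-polynomial $b$. Both $W_A$ and $W_D$ then remain hard to approximate.

**Remark 2** *(The Original Payoff).* We have $P_A,P_D\le\Lambda|x_0-\bar x|^2$ and $\beta-\alpha\le2\Lambda\int_0^Tt^2k(t)\,dt$. By Theorem 3, a leader who ranks loses at most $2\theta^2J_0$ in $J$. In Step 1, $J_0=2NT$ and the gap is at least $\epsilon_0T^2J_0/18$. Hence, for each fixed $\theta\le1$, approximating the value of $J$ within an additive error $c'\theta^2J_0$ is NP-hard, for an absolute constant $c'>0$.

## V. A Sharp Condition for the Existence of an SPE

Theorem 3 shows that $P_A\le\rho P_D$ is necessary for an SPE at every horizon. We now obtain exact statements for short horizons. Put
$$g_e=\sqrt{d_e},\qquad\sigma=\max_i\sum_{e\ni i}(a_e+b)g_e,\qquad\underline d_e=(g_e-4\sigma T)_+^2,\qquad\overline d_e=(g_e+4\sigma T)^2 .$$

Let $\mathcal V_0=\mathcal V\cap\{0,b\}^m$, $w^A=w(u^A,\hat v(u^A))$, and $w^D=w(\hat u(v^D),v^D)$. The weight vectors reached by deviations in the two problems form the finite sets
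$$\mathcal C_A=\{w(u,\hat v(u)):u\in\mathcal U\}\cup\{w(u^A,v):v\in\mathcal V_0\},$$
$$\mathcal C_D=\{w(\hat u(v),v):v\in\mathcal V_0\}\cup\{w(u,v^D):u\in\mathcal U\}.$$
Define the margin
$$\mu=\min_{X\in\{A,D\}}\ \min_{w\in\mathcal C_X\setminus\{w^X\}}\frac{|\langle w-w^X,d\rangle|}{\|w-w^X\|_1}.$$
Distinct weight vectors give distinct quadratic forms in $x_0$, and $\mathcal U\times\mathcal V_0$ is finite. Hence $\mu>0$ and $\min_eg_e>0$ for Lebesgue-almost every $x_0$.

**Theorem 6.** *Suppose that*
$$0<T<\min\Big\{\frac{\min_eg_e}{4\sigma},\ \frac{\mu}{12\sigma\max_eg_e}\Big\}.$$
*For every kernel, the constant controls $(u^A,\hat v(u^A))$ solve the max–min problem, and $(\hat u(v^D),v^D)$ solve the min–max problem. An SPE exists if and only if $P_A=P_D$, and in that case $(u^A,v^D)$ is one.*

*Proof.* Let $\delta$ be any vector $\delta(s)$ arising in Lemma 2. Then $\delta\ge0$ and
$$|\delta_e-d_e|\le8\sigma Tg_e+16\sigma^2T^2\le12\sigma Tg_e<\mu .$$
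Thus, for $w\in\mathcal C_X$, the numbers $\langle w-w^X,\delta\rangle$ and $\langle w-w^X,d\rangle$ have the same sign.

For $v\in\mathcal V$, let $\bar v\in\mathcal V_0$ be obtained by raising its nonzero entries to $b$. Then $\langle w(u,v),\delta\rangle\le\langle w(u,\bar v),\delta\rangle$ for every $u$. For all actions $u$ and $v$, we obtain
$$\langle w(u^A,v),\delta\rangle\le\langle w^A,\delta\rangle\le\langle w(u,\hat v(u)),\delta\rangle,\tag{6}$$
$$\langle w(\hat u(\bar v),v),\delta\rangle\le\langle w^D,\delta\rangle\le\langle w(u,v^D),\delta\rangle.\tag{7}$$

Apply these inequalities at each instant in Lemma 2. By (6), no control of the designer dissipates more against $u^A$ than $w^A$ does. Also by (6), every control of the adversary has a reply that dissipates at least as much as $w^A$. This solves the max–min problem. In the same way, (7) solves the min–max problem.

The vector $w^\times=w(u^A,v^D)$ belongs to $\mathcal C_A\cap\mathcal C_D$, and $P_D\le\langle w^\times,d\rangle\le P_A$. If $P_A=P_D$, then $\mu>0$ forces $w^A=w^\times=w^D$. The first inequality in (6) and the second in (7) then make $(u^A,v^D)$ an SPE.

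If $P_A>P_D$, at least one inequality in $P_D\le\langle w^\times,d\rangle\le P_A$ is strict. Preservation of signs gives $\langle w^A-w^D,\delta\rangle>0$. Lemma 2 then yields $W_A>W_D$, so no SPE exists. ∎

We can express the condition directly in terms of $b$. Assume that $m\ge2\ell$, that the numbers $d_e$ are positive and distinct, and that the numbers $a_ed_e$ are distinct. The last two requirements hold for almost every $x_0$. Let $U$ consist of the $\ell$ links with the largest $a_ed_e$. Let $S$ consist of the $\ell$ links outside $U$ with the largest $d_e$. Define
$$b^\star=\min_{e\in S}\Big\{\frac{\min_{f\in U}a_fd_f}{d_e}-a_e\Big\}>0 .$$

**Theorem 7.** *Under these assumptions, the following hold for every kernel.*

*(i) The constant pair $(u^\star,v^\star)=(\mathbf 1_U,b\mathbf 1_S)$ is an SPE whenever*
$$\min_{f\in U}a_f\underline d_f>\max_{e\notin U}(a_e+v_e^\star)\overline d_e\quad\text{and}\quad\min_{f\in S}\underline d_f>\max_{e\notin U\cup S}\overline d_e,\tag{8}$$
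*where an empty maximum is zero. If $b<b^\star$, then (8) holds for all sufficiently small $T$.*

*(ii) If $b>b^\star$, then $P_A>P_D>0$, and no SPE exists whenever $\rho<P_A/P_D$. In particular, none exists when $2\theta<P_A/P_D-1$.*

*Proof.* (i) By (8), $\underline d_f>0$ on $U\cup S$, so the lower bounds of Lemma 2 apply to these links. Suppose the adversary breaks a set $U'$ at some instant. Since $|U'\setminus U|\le|U\setminus U'|$, the first inequality in (8) gives
$$\langle w(\mathbf 1_{U'},v^\star)-w(u^\star,v^\star),\delta\rangle=\sum_{f\in U\setminus U'}a_f\delta_f-\sum_{e\in U'\setminus U}(a_e+v_e^\star)\delta_e\ge0 .$$
The second inequality in (8) gives $\sum_{e\notin U}v_e\delta_e\le b\sum_{f\in S}\delta_f$ for every $v\in\mathcal V$. By Lemma 2, neither player gains by deviating.

As $T\to0$, both $\underline d$ and $\overline d$ tend to $d$. The limiting form of (8) holds strictly when $b<b^\star$.

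(ii) We have $P_D>0$ because $m>\ell$ and $d>0$. Suppose that $P_A=P_D$, so that $(u^A,v^D)$ is a saddle point of $P$. Let $U'$ be the set of $\ell$ links broken by $u^A$.

Since $b>0$ and $m-\ell\ge\ell$, the best reply $v^D$ must add $b$ to the $\ell$ links outside $U'$ with the largest $d_e$. In particular, it vanishes on $U'$. Since $u^A$ is a best reply to $v^D$,
$$\min_{f\in U'}a_fd_f\ge\max_{e\notin U'}(a_e+v_e^D)d_e .$$
This forces $U'=U$, $v^D=b\mathbf 1_S$, and $b\le b^\star$, a contradiction. Hence $P_A>P_D$.

If $\rho<P_A/P_D$, Theorem 3 gives $W_A\ge\alpha P_A>\beta P_D\ge W_D$, which excludes an SPE. ∎

**Remark 3** *(Diversity of the Weights).* The condition in [2] requires all link weights to be distinct and separated by a common factor. Theorem 7 applies even when they are all equal. For unit weights, $b^\star=d_{(\ell)}/d_{(\ell+1)}-1$, where $d_{(1)}>d_{(2)}>\cdots$ are the ordered squared differences.

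## VI. Conclusion

We have determined the worst-case loss of the adversary's potential-theoretic strategy, measured in dissipated energy, and shown that the same bound protects the leader in either order of play. Unless P = NP, no efficient algorithm improves the order of this loss at any horizon. The designer has a horizon-independent guarantee against constant attacks. For almost every initial state and short horizons, ranking is exactly optimal, and the existence of an SPE reduces to a test that takes $O(m^2)$ operations. We have not determined the best constants in Theorems 4 and 5, and a characterization of the SPE over long horizons remains open.

## Appendix

The first lemma compares dissipation along the trajectory with dissipation at the initial state. Such comparisons are classical in the theory of persistent excitation [13], [14]. Here the hypothesis is pointwise in time, and the example in Theorem 3(iii) shows that both bounds are sharp.

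**Lemma 1.** *Let $\dot x=-L(t)x$, where $L(\cdot)$ is measurable and symmetric with $0\preceq L(t)\preceq\Lambda I$. Let $p\ge0$.*

*(i) If $x_0^TL(s)x_0\le p$ almost everywhere, then $E(t)\le2pt$.*

*(ii) If $x_0^TL(s)x_0\ge p$ almost everywhere, then $E(t)\ge p(1-e^{-2\Lambda t})/\Lambda$.*

*Proof.* Put $\phi=|L^{1/2}x|$, so that $E(t)=2\int_0^t\phi^2$.

(i) We have
$$\frac d{ds}|x-x_0|^2=-2\phi^2+2x_0^TLx\le-\phi^2+p .$$
Integration gives $0\le|x(t)-x_0|^2\le-E(t)/2+pt$.

(ii) Since $|\dot x|\le\sqrt\Lambda\,\phi$,
$$\sqrt p\le|L(s)^{1/2}x_0|\le\phi(s)+\sqrt\Lambda\,|x(s)-x_0|\le\phi(s)+\Lambda\int_0^s\phi .$$
The function $\psi(s)=\sqrt p\,e^{-\Lambda s}$ satisfies $\psi(s)+\Lambda\int_0^s\psi=\sqrt p$. Hence $G(s)=\int_0^s(\phi-\psi)$ obeys $\dot G+\Lambda G\ge0$ and $G(0)=0$, so $G\ge0$. Integration by parts gives
$$\int_0^t(\phi-\psi)\psi=G(t)\psi(t)+\Lambda\int_0^tG\psi\ge0 .$$
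Using $\phi^2\ge\psi^2+2(\phi-\psi)\psi$, we conclude that $E(t)\ge2\int_0^t\psi^2=p(1-e^{-2\Lambda t})/\Lambda$. ∎

**Lemma 2.** *Let two pairs of controls produce weights $w(\cdot),w'(\cdot)$ and dissipated energies $E,E'$. For each $t\in[0,T]$, there is a continuous map $\delta:[0,t]\to\mathbb R^m$ such that*
$$E(t)-E'(t)=2\int_0^t\langle w(s)-w'(s),\delta(s)\rangle\,ds .$$
*Moreover, $\delta_e(s)\le\overline d_e$ for every link $e$, and $\delta_e(s)\ge\underline d_e$ whenever $g_e\ge4\sigma T$.*

*Proof.* Let $x,x'$ be the two states and $L,L'$ the two Laplacians. Solve $\dot p=L'p$ backward from $p(t)=(x(t)+x'(t))/2$. Then
$$\frac d{ds}\,p^T(x-x')=p^T(L'-L)x .$$
Since $E(t)-E'(t)=-2p(t)^T(x(t)-x'(t))$, the identity holds with $\delta_e=(p_i-p_j)(x_i-x_j)$ for $e=\{i,j\}$.

The vector $\xi=x-x_0$ satisfies $\dot\xi=-L\xi-Lx_0$. The transition matrices of $-L$ are stochastic, and $\|Lx_0\|_\infty\le\sigma$. Thus $\|x(s)-x_0\|_\infty\le\sigma s$, and the same bound holds for $x'$. Applying this argument to $p$ in reversed time gives
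$$\|p(s)-x_0\|_\infty\le\sigma t+\sigma(t-s)\le2\sigma T .$$
Both factors of $\delta_e$ are therefore within $4\sigma T$ of $x_i(0)-x_j(0)$, which proves the bounds. ∎
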